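# Fixed and Market Pricing on Shared Cloud Servers: From Square-Root to Bounded Loss under Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abhishek, Kash and Key compared pay-as-you-go (PAYG) pricing with a spot market for jobs that have private values and waiting costs, and found that a fixed price usually earns more. Their PAYG service has infinitely many free servers. We place all jobs on the same $k$ servers and ask how much welfare is lost relative to an infinite-server system with mean load $k$. We assume Poisson arrivals, finitely many value classes, waiting-cost densities that are Lipschitz and positive down to zero, costless preemption, and a generic market-clearing price.

The best fixed price loses order $\sqrt k$. A hybrid of PAYG and spot service with two state-dependent prices loses only $O(1)$, in dominant strategies and for every service time distribution with finite mean. Its revenue is also within $O(1)$ of the ideal. For exponential service times this order is optimal, and both features of the hybrid are needed. The best mechanism with a single service tier loses order $k^{1/3}$. The best mechanism in which entry ignores the state is the spot auction, which loses order $\log k$. When servers are costly and the market is large, the hybrid is more profitable than every fixed price.

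## 1 Introduction

A cloud provider that sells instances at a fixed price must hold spare servers against random swings in demand. The usual case for a spot market is that patient jobs can put those servers to work. Abhishek, Kash and Key [1] (henceforth AKK) identified the opposing force: patient jobs that would have paid the full price take the discount. They proved that this cannibalization makes a fixed price better whenever every value class buys PAYG at the hybrid's optimal price, and conjectured that the ranking holds more widely.

In their model, however, PAYG runs on infinitely many free servers, so idle capacity has no cost. This paper keeps their jobs, specializes to Poisson arrivals, and makes all jobs share $k$ servers. The infinite-server system becomes the benchmark. The *loss* of a mechanism is the welfare per unit time by which it falls short of that benchmark, whose own welfare is of order $k$.

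Suppose that the waiting-cost densities are positive and Lipschitz, and that the market-clearing price is not one of the class values. For exponential service times we determine the least possible loss in four families of mechanisms.

| Mechanisms | Least loss | Attained by |
|---|---|---|
| Fixed-price PAYG | $\Theta(\sqrt k)$ | the market-clearing price |
| One tier, state-dependent price | $\Theta(k^{1/3})$ | an occupancy-based price |
| Any scheduling, state-independent entry | $\frac{1}{2g_0}\ln k+O(1)$ | the spot auction of AKK |
| All mechanisms | $\Theta(1)$ | a hybrid with two floating prices |

Here $g_0$ is the density at zero of the waiting costs of the jobs served in the benchmark. Every mechanism must complete the jobs that it admits.

Under these assumptions on demand, the contributions are as follows.

(i) We construct a *floating hybrid* whose welfare and revenue are within $O(1)$ of the benchmark, for every service time distribution with finite mean (Theorem 3). Jobs have dominant strategies. PAYG jobs never wait, spot jobs run at half speed or better, and the mean number of idle servers tends to zero.

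(ii) For exponential service times, we find the loss of the AKK spot auction up to an additive constant (Theorem 2).

(iii) For exponential service times, we show that no mechanism has vanishing loss and that a single tier loses $\Omega(k^{1/3})$. A fixed menu of $K$ prices and delays that turns no buyer away loses $\Omega(k^{1/(2K)})$ (Theorem 5).

(iv) We show that any server cost that is positive and below the top value reverses the AKK ranking in large markets (Theorem 4). This holds for the floating hybrid and, with exponential service times, for the spot auction itself.

### 1.1 Related Work

Dierks and Seuken [6] added costs and a pool of idle capacity to the AKK model, and gave a condition under which some spot sales raise profit. Hoy et al. [11] explain hybrid markets by risk aversion. Wu et al. [18] and Zhu [21] design controllers for fleets shared between two tiers. Our question is different: how does the least attainable loss grow with the size of the system?

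Square-root losses are classical for many-server queues and static prices [9, 14]. Maglaras and Zeevi [15] study fixed prices for a guaranteed class and a best-effort class that shares the leftover capacity. Our hybrid uses the same architecture. Nazerzadeh and Randhawa [16] show that two service grades are optimal on the square-root scale when waiting costs increase with values. Maglaras, Yao and Zeevi [13] and Yang [19] study when delay is a profitable screening device, an effect of order $k$ that we do not analyze.

The closest results concern dynamic prices. Kim and Randhawa [12] showed that these reduce the loss in a large queue to the cube-root scale, up to logarithms. Balseiro, Ma and Zhang [2] obtained that scale for loss systems with continuous valuations, using insensitivity to handle general service times, as we do. They obtain polylogarithmic loss for nondegenerate discrete valuations, a case that does not arise here because net values have a density. Qu and Varma [17] study the trade-off between reward and congestion under state-dependent arrivals. The first two rows of the table are therefore versions of known laws, proved here for comparison. To our knowledge the last two rows are new.

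We also borrow the ideas of filling idle time with deferrable work [3, 7] and of letting customers select their exposure to interruption [5]. Here the deferrable work is scarce, costly to hold and privately known. The new finding is that the supply of such work is just large enough for the total loss to stay bounded.

## 2 Model

There are $n$ classes of jobs, with values $v_1>\dots>v_n>0$. Class $i$ arrives as a Poisson process of rate $\Lambda\lambda_i$, where $\Lambda$ is the market size. Service requirements are positive and i.i.d. with mean one. They are independent of types and unknown to everyone until completion.

A job of class $i$ has a waiting cost $c$ with distribution $F_i$ and density $f_i$ on $[0,v_i]$. Class and cost are private. A job's *delay* is its time in the system minus its service requirement. If its expected delay is $d$ and its expected payment is $m$, its payoff is $u-cd-m$, where $u=v_i-c$ is its *net value*. Staying out gives zero.

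**Assumption 1.** Each $f_i$ is positive and Lipschitz on $[0,v_i]$.

Positivity is also assumed in [1]. Let $\nu$ be the measure on types $(u,c)$ obtained by weighting class $i$ by $\lambda_i$. Demand at price $m$ is
$$D(m)=\nu\{u\ge m\}=\sum_i\lambda_iF_i(v_i-m),$$
which is continuous and strictly decreasing on $[0,v_1]$. There are $k$ servers, and the *clearing price* $p$ satisfies $\Lambda D(p)=k$. We fix $p$ and let $k\to\infty$. Rescaling the $\lambda_i$, we take $D(p)=1$ and $\Lambda=k$.

**Assumption 2.** The price $p$ lies in $(0,v_1)$ and differs from every $v_i$.

Both assumptions stand until Section 7. Choose $\eta>0$ so that $0$ and all the $v_i$ are at distance at least $2\eta$ from $p$, and put $J=[p-\eta,p+\eta]$. On $J$, the derivative $D'$ is negative and Lipschitz. Define
$$\beta=\sum_i\lambda_i\max f_i,\qquad G(t)=\sum_{i:\,v_i>p}\lambda_iF_i(t),\qquad g_0=G'(0).$$
The densities of $u$ and of $c$ under $\nu$ are at most $\beta$. Implicit constants depend only on the demand and on $p$, and are locally uniform in $p$.

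**Modeling mechanisms.** At each time, a mechanism and the jobs' strategies determine the set $\mathcal T$ of types that would enter on arrival. The mechanism also gives each job present a speed in $[0,1]$, with total speed at most $k$. Fractional speeds represent time sharing, and preemption is free, as in [1]. Both decisions may depend on the whole past. Every job that enters is completed. We consider steady states with a finite mean number of jobs.

Write $A=k\nu(\mathcal T)$ for the entry rate and $I$ for the idle capacity. The *queue* $Q$ is the sum of $(1-\text{speed})$ over the jobs present, and the queue of a subset of jobs is defined likewise. The *delay cost* $C$ is the mean of the sum of $c(1-\text{speed})$. Little's law gives $\mathbb EA=k-\mathbb EI$. Welfare is
$$W=\mathbb E\Big[k\int_{\mathcal T}u\,d\nu\Big]-C,$$
and $R$ denotes mean revenue per unit time.

**Modeling the benchmark.** Infinite-server PAYG at price $p$ has revenue $kp$ and welfare $W^\circ=k\int_{u\ge p}u\,d\nu$. The *loss* of a mechanism is $L=W^\circ-W$.

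**Modeling restrictions.** A mechanism has *static entry* if $\mathcal T$ never changes. It has a *single tier* if the expected delay of an entering job, given the past, does not depend on its type.

In *fixed-price PAYG*, jobs see a price $m$ but not the state. The provider learns nothing about a job except that it asks for service, and may queue or turn away requests by any rule. This is a single-tier mechanism. At each time $\mathcal T$ is either empty or equal to $\{u\ge m+c\bar d\}$, where $\bar d$ is the mean delay of admitted jobs.

## 3 Mechanism Design and Queueing Preliminaries

We use two known results.

**The spot auction** [1, Lemma 5 and Theorem 1]. Jobs bid for preemptive priority without seeing the queue. Consider equilibria in which priority increases with $c$ and a job with $c=0$ pays nothing. If $d(t)$ is the expected delay at cost $t$, an entering job has payoff $u-\int_0^cd(t)\,dt$. Class $i$ enters when $c\le c_i$, where
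$$\int_0^{c_i}(1+d(t))\,dt=v_i. \tag{1}$$

**Insensitivity** [20, Theorem 2 and Example 2], extending [4]. Let $\mathbf x$ count the jobs in each of several tiers, on a finite state space. Suppose tier $l$ receives jobs at rate $A_l(\mathbf x)$ and shares a total speed $\phi_l(\mathbf x)$ equally among them, with $\phi_l>0$ exactly when $x_l>0$. If a distribution $\pi$ satisfies
$$\pi(\mathbf x)A_l(\mathbf x)=\pi(\mathbf x+\mathbf e_l)\,\phi_l(\mathbf x+\mathbf e_l)\quad\text{for all }\mathbf x,l, \tag{2}$$
then $\pi$ is stationary for every service time distribution with mean one.

The loss splits into misallocation, idleness and delay.

**Lemma 1.** *Let $X=k\int_{\mathcal T\triangle\{u\ge p\}}|u-p|\,d\nu$. Every mechanism satisfies*
$$L=\mathbb EX+p\,\mathbb EI+C,\qquad X\ge\frac{(A-k)^2}{4\beta k}.$$
*Moreover, when $A\ge k/2$, the mean of $c$ over $\mathcal T$ is at least $1/(4\beta)$.*

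*Proof.* Writing $u=(u-p)+p$ gives $W^\circ-k\int_{\mathcal T}u\,d\nu=X+p(k-A)$, which proves the identity. Since $\nu\{|u-p|\le t\}\le2\beta t$, the integral of $|u-p|$ over a set of measure $z$ is at least $z^2/(4\beta)$. The symmetric difference has measure at least $|A-k|/k$. Similarly, the integral of $c$ over a set of measure $z$ is at least $z^2/(2\beta)$. ∎

**Lemma 2.** *If $Y$ is integer valued and takes no value with probability above $\theta$, then $\mathbb E|Y|\ge 1/(4\theta)-1/4$.*

*Proof.* We may assume $\theta\le1$. For every integer $h\ge0$,
$$\mathbb E|Y|\ge\sum_{i=1}^h\big(1-(2i-1)\theta\big)=h-\theta h^2.$$
Take $h$ nearest to $1/(2\theta)$. ∎

## 4 PAYG and Spot Market Analysis

### 4.1 PAYG in isolation

Under a fixed price, fluctuations must appear as idleness, rejection or queueing.

**Lemma 3.** *In fixed-price PAYG, with any $k$ and $\Lambda$, let $\sigma$ be the rate of requests and $\rho$ the rate of rejections. Then*
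$$\mathbb EI+2(\rho+\mathbb EQ)\ge(\sqrt\sigma-1)/4.$$

*Proof.* Let $Y$ count the past requests whose service requirement exceeds the time since their arrival. It is Poisson with mean $\sigma$, so its atoms are at most $\sigma^{-1/2}$. The mean number of these requests that were rejected is $\rho$. The others are still present, so there are at most $k+Q$ of them. Hence $\mathbb E(Y-k)^+\le\rho+\mathbb EQ$.

Now $\mathbb E|Y-k|=2\,\mathbb E(Y-k)^++k-\sigma$ and $k-\sigma\le\mathbb EI$. Apply Lemma 2. ∎

**Theorem 1.** *For every service time distribution, the least loss of fixed-price PAYG is $\Theta(\sqrt k)$.*

*Proof.* If $\sigma<k/2$, then $L\ge pk/2$. Otherwise Lemma 1 and Little's law give $C\ge\mathbb EQ/(4\beta)$. Lemma 1 also gives $\mathbb EX\ge k\,\mathbb P(\mathcal T=\emptyset)/(4\beta)$, while $\rho\le kD(0)\,\mathbb P(\mathcal T=\emptyset)$. Thus $L=\Omega(\mathbb EI+\rho+\mathbb EQ)=\Omega(\sqrt k)$.

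Conversely, charge $p$ and reject requests when all servers are busy. The loss is $W^\circ$ times the Erlang blocking probability at load $k$, and that probability is $O(k^{-1/2})$. ∎

### 4.2 The spot market in isolation

An auction assigns the queueing to the most patient jobs.

**Theorem 2.** *For exponential service times, the following hold.*

*(i) The spot auction on $k$ servers has the least loss among all mechanisms with static entry.*

*(ii) Its loss is $\frac1{2g_0}\ln k+O(1)$.*

*(iii) Its revenue is at least $kp-O(\log k)$.*

Part (i) is the efficiency property of priority auctions [10; 1, Theorem 4]. The idea behind (ii) is as follows. With one spare server, the jobs whose cost exceeds $t$ see about $1+kg_0t$ spare servers. Their queue is about $k/(1+kg_0t)$ until $t$ reaches $k^{-1/2}$, after which it falls off quickly. Integrating over $t$ gives the logarithm. The proof is in Appendix A.

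### 4.3 The hybrid market with floating prices

The provider posts a price $P$ and a rebate $r$. Both depend on the state, and both are locked in when a job enters.

- A **PAYG job** pays $P$ per unit of service and runs at full speed.
- A **spot job** pays $P$ per unit of service and receives $r$ per unit of delay. Spot jobs share equally the servers that PAYG jobs are not using, up to speed one.

Let $M$ be an integer with $1\le M\le\sqrt k/2$. Let $x$ and $y$ be the numbers of PAYG and spot jobs, and put $j=k-M-x$. PAYG is closed to new jobs when $j=0$, and spot is closed when $y=2M$. The total spot speed is $\min(y,M+j)$, so every spot job has speed at least $1/2$.

Fix an integer $b\ge4$ with $[1-4/b,\,1+4/b]\subset D(J)$, and let
$$\psi(j)=\begin{cases}b+\min(j,M-j),&0\le j\le M,\\ b\,(1+1/b)^{M-j},&j>M.\end{cases}$$
The target entry rates of the two tiers are
$$A_1=k\,\frac{\psi(j-1)^2}{\psi(j)^2},\qquad A_2=2\min(y+1,\,M+j), \tag{3}$$
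except that a closed tier has rate zero. The price $P\in[0,v_1]$ and the rebate $r\ge0$ are the least solutions of
$$kD(P)=A_1+A_2,\qquad k\,\nu\{u\ge P,\ c\le r\}=A_2. \tag{4}$$
We call this mechanism the *floating hybrid*.

**Theorem 3.** *Take $M=\lfloor\sqrt k/2\rfloor$ and $k$ sufficiently large. The following hold for every service time distribution with mean one, with constants that do not depend on that distribution.*

*(i) It is a dominant strategy to enter exactly when $u\ge P$, and then to choose spot exactly when $c<r$ (up to ties of probability zero).*

*(ii) $L=O(1)$ and $R=kp+O(1)$.*

*(iii) The mean number of idle servers and the probability that PAYG is closed are $O(k^{-3/2})$. Also $\mathbb E(P-p)^2=O(1/k)$.*

The price keeps PAYG occupancy within a window of width $M$. This takes changes of order $k/M$ in the entry rate, which cost $k/M^2$ in misallocation. Leaving the unused servers idle would cost order $M$, and balancing these two terms gives the cube-root law. Filling them with jobs whose waiting cost is $O(M/k)$ costs only $M^2/k$. When $M$ is of order $\sqrt k$, both $k/M^2$ and $M^2/k$ are bounded.

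*Proof.* We keep $M$ general for later use.

**Step 1: The prices are well defined.** For $j\ge1$ the ratio $\psi(j-1)/\psi(j)$ is within $1/b$ of one, so
$$|A_1-k|\le3k\,\frac{|\psi(j-1)-\psi(j)|}{\psi(j)}\le\frac{3k}b. \tag{5}$$
Also $A_2\le4M\le k/b$ for large $k$. Hence $P\in J$. For $t\le\eta$ we then have $\nu\{u\ge P,c\le t\}=G(t)$, so $r$ solves $G(r)=A_2/k$.

For $j=0$, the solution of (4) is $P=v_1-r$ with $\lambda_1F_1(r)=A_2/k$. In both cases $r\le\bar r$ for some $\bar r=O(M/k)$. For large $k$ it follows that, in every state,
$$|v_i-P|\ge r\quad\text{for all }i. \tag{6}$$

**Step 2: Incentives.** Whatever the other jobs do, a spot job has expected delay $d\in[0,1]$. The payoff is $u-P$ from PAYG and $u-P+(r-c)d$ from spot. So spot is weakly better if $c<r$ and weakly worse otherwise.

A job with $u\ge P$ gets a nonnegative payoff from its preferred tier, and that tier is open. Indeed, $r=0$ when spot is closed, and $u\ge P$ implies $c\le r$ when PAYG is closed.

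A job with $u<P$ could gain only from spot, and only if $c<r$. In that case $v_i=u+c<P+r$, so (6) gives $v_i\le P-r$. Its spot payoff is then at most $v_i-P+r\le0$. This proves (i). Thus $\mathcal T=\{u\ge P\}$ and the entry rates are those in (3).

**Step 3: The steady state.** On $0\le x\le k-M$ and $0\le y\le2M$, let
$$\pi(x,y)\propto\frac{k^x}{x!}\,\psi(k-M-x)^2\,2^y.$$
By (3),
$$\pi(x,y)A_1=\pi(x+1,y)(x+1),\qquad \pi(x,y)A_2=\pi(x,y+1)\min(y+1,k-x).$$
These are the equations (2), so $\pi$ is stationary for every service time distribution.

Under $\pi$, the variables $j$ and $y$ are independent, and $\mathbb P(y=2M-i)\le2^{-i}$. The law of $j$ is $w(j)\psi(j)^2/Z$, where
$$w(j)=\prod_{i=0}^{M+j-1}(1-i/k)\le1$$
and $Z$ is a normalizing constant. For $j\le M$ we have $w(j)\ge1-2M^2/k\ge1/2$. Therefore
$$Z\ge\frac12\int_0^M\min(t,M-t)^2\,dt=\frac{M^3}{24},\qquad \mathbb P(j)\le\frac{24\,\psi(j)^2}{M^3}. \tag{7}$$
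In particular $\mathbb P(j=0)=O(M^{-3})$.

**Step 4: The three costs.** We have $\sum_{j\ge1}(\psi(j-1)-\psi(j))^2\le M+b$. So (5) and (7) give
$$\mathbb E(A_1-k)^2\le\frac{24k^2}{M^3}\big(b^2+9(M+b)\big).$$
Since $A_2\le4M\le k/M$, it follows that
$$\mathbb E(A-k)^2=O(k^2/M^2). \tag{8}$$
The function $D$ is monotone and its slope is bounded away from zero on $J$. Hence $|P-p|=O(|D(P)-1|)$ throughout $[0,v_1]$, and
$$X\le|A-k|\,|P-p|=O\big((A-k)^2/k\big).$$
Thus $\mathbb EX=O(k/M^2)$ and $\mathbb E(P-p)^2=O(M^{-2})$.

The idle capacity is $I=(M+j-y)^+$. Given $y=2M-i$, its mean is at most
$$\frac{24}{M^3}\Big(i^2(b+i)^2+\sum_{l\ge1}(l+i)\,b^2(1+1/b)^{-2l}\Big)=O\Big(\frac{(1+i)^4}{M^3}\Big).$$
Summing against $2^{-i}$ gives $\mathbb EI=O(M^{-3})$.

The queue is $(y-M-j)^+\le M$. Every spot job has waiting cost and rebate at most $\bar r$. So the delay cost and the rebates are each at most $M\bar r$ per unit time. By Lemma 1,
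$$L=O\big(k/M^2+M\bar r\big). \tag{9}$$

**Step 5: Revenue.** Let $\Gamma(z)=zD^{-1}(z)$. This function is bounded and has a Lipschitz derivative near $1$. Hence $\Gamma(z)=p+\Gamma'(1)(z-1)+O((z-1)^2)$ on its whole domain. By (8), revenue before rebates is
$$k\,\mathbb E\,\Gamma(A/k)=kp-\Gamma'(1)\,\mathbb EI+O(k/M^2).$$
Subtracting the rebates and setting $M=\lfloor\sqrt k/2\rfloor$ proves (ii) and (iii). ∎

Every spot customer in this mechanism would have been willing to pay $P$ for PAYG, so the spot tier consists entirely of cannibalized demand. It holds at most $\sqrt k$ jobs, and their discounts total $O(1)$ per unit time.

## 5 Revenue Comparisons

Now let the provider choose the number of servers, at a cost of $\gamma\in(0,v_1)$ each per unit time. In this section we drop the normalization $\Lambda=k$. Profit is $R-\gamma k$. Let
$$\Pi=\max_m\,(m-\gamma)D(m),$$
so that $\Lambda\Pi$ is the profit of an infinite-server PAYG provider that pays only for busy servers.

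**Theorem 4.** *Under Assumption 1, as $\Lambda\to\infty$, the following hold.*

*(i) For every service time distribution, fixed-price PAYG with any price and capacity earns at most $\Lambda\Pi-\Omega(\sqrt\Lambda)$.*

*(ii) For every service time distribution, the floating hybrid with a suitable capacity earns at least $\Lambda\Pi-O(1)$.*

*(iii) For exponential service times, the spot auction with that capacity earns at least $\Lambda\Pi-O(\log\Lambda)$.*

*Proof.* (i) Let $m$ be the price, and let $\sigma$ and $\rho$ be as in Lemma 3. Since $k=\sigma-\rho+\mathbb EI$, profit equals
$$(m-\gamma)(\sigma-\rho)-\gamma\,\mathbb EI.$$
We may assume this is at least $\Lambda\Pi/2$. As $m\le v_1$ and $\sigma\le\Lambda D(0)$, both $m-\gamma$ and $\sigma/\Lambda$ are then bounded below by positive constants.

Class $i$ requests service when $c\le(v_i-m)/(1+\bar d)$. Put $\kappa=\min_i(\min f_i/\max f_i)$. Whenever $0\le(1+\bar d)t\le v_i$, we have $F_i((1+\bar d)t)\ge(1+\kappa\bar d)F_i(t)$. Therefore
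$$\Lambda D(m)\ge\sigma(1+\kappa\bar d)\ge\sigma+\kappa\,\mathbb EQ.$$
Profit is thus at most $\Lambda\Pi-(m-\gamma)(\kappa\,\mathbb EQ+\rho)-\gamma\,\mathbb EI$. Lemma 3 completes the bound.

(ii), (iii) Let $p^*\in(\gamma,v_1)$ attain $\Pi$. At a class value $v_i$, the slope of $D$ jumps up by $\lambda_if_i(0)>0$, so $p^*$ is not a class value. Take $k=\lfloor\Lambda D(p^*)\rfloor$. The clearing price satisfies $p\ge p^*$ and tends to $p^*$, so Assumption 2 holds uniformly for large $\Lambda$. Since $(p-\gamma)k\ge\Lambda\Pi-O(1)$, the claims follow from Theorems 3 and 2. ∎

Together with Theorem 1, this gives a comparison on both objectives at once.

**Corollary 1.** *At the capacity used in Theorem 4(ii), the floating hybrid exceeds every fixed-price PAYG system on the same servers by $\Omega(\sqrt\Lambda)$ in revenue and in welfare.*

For some demands, a menu of prices and delays earns more than $\Lambda\Pi$ by screening, even with unlimited servers charged by use. We do not claim that the floating hybrid maximizes profit for such demands.

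## 6 Welfare Analysis

Theorem 2 shows that bounded loss requires entry to respond to the state. We now show that it also requires more than one tier, and that the loss cannot vanish. Service times are exponential throughout this section.

The key observation is that a mechanism with small loss has an almost constant entry rate, so it cannot hold the number of jobs steady.

**Lemma 4.** *In any mechanism, mark some jobs as exempt when they enter, using only their types and the past. Let $e$ be their mean entry rate, and let $Q'$ be the mean queue of the other jobs. Then*
$$Q'\ge\frac{k}{8\sqrt{\beta kL}+4e}-e-\frac Lp-1.$$

*Proof.* Let $N'$, $A'$ and $B'\le\min(N',k)$ be the number, entry rate and total speed of the non-exempt jobs. Upward and downward crossings of each level balance, so
$$\mathbb E[A'\mathbf 1_{N'=l}]=\mathbb E[B'\mathbf 1_{N'=l+1}]. \tag{10}$$
Summing over $l\ge h$ gives $\mathbb E[A'\mathbf 1_{N'\ge h}]\le k\,\mathbb P(N'>h)$. By Lemma 1,
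$$k\,\mathbb P(N'=h)\le\mathbb E(k-A')^+\le\mathbb E|A-k|+e\le2\sqrt{\beta kL}+e.$$
Lemma 2 now bounds $\mathbb E|N'-k|$ from below. To finish, note that
$$Q'\ge\mathbb E(N'-k)^+=\mathbb E|N'-k|-\mathbb E(k-N')^+,$$
and that $\mathbb E(k-N')^+\le k-\mathbb EB'=\mathbb EI+e\le L/p+e$. ∎

A *fixed $K$-menu* offers $K$ options, each with a price and a mean delay that do not depend on who selects it. Jobs choose optimally without seeing the state, and no buyer is turned away. AKK suggest such menus as an alternative to the auction.

**Theorem 5.** *For exponential service times, the following hold.*

*(i) Every mechanism has $L=\Omega(1)$, even one that observes types.*

*(ii) The least loss of a single-tier mechanism is $\Theta(k^{1/3})$.*

*(iii) For each $K$, every fixed $K$-menu has $L=\Omega(k^{1/(2K)})$.*

*Proof.* (i) Suppose $L\le1$. Exempt the jobs with $c\le\varepsilon/\sqrt k$, so that $e\le\beta\varepsilon\sqrt k$. For a small constant $\varepsilon$ and large $k$, Lemma 4 gives $Q'\ge\sqrt k/(16\sqrt\beta)$. Hence $L\ge C\ge\varepsilon/(16\sqrt\beta)$.

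(ii) Suppose $L\le\varepsilon k^{1/3}$. Exempt the jobs that enter while $A<k/2$. By Lemma 1, $\mathbb P(A<k/2)\le16\beta L/k$, so $e\le8\beta L$. For small $\varepsilon$ and large $k$, Lemma 4 gives $Q'\ge k^{1/3}$.

Whenever $A\ge k/2$, the entering jobs have mean waiting cost at least $1/(4\beta)$, and their expected delay does not depend on type. Little's law gives $L\ge C\ge Q'/(4\beta)$. This is a contradiction when $\varepsilon<1/(4\beta)$.

For the upper bound, run the mechanism of Section 4.3 with spot always closed and $M=\lfloor k^{1/3}\rfloor$. The law of $j$ is unchanged, so $\mathbb EX=O(k/M^2)$. Also $\mathbb EI=M+\mathbb Ej=O(M)$ and $C=0$.

Part (iii) is proved in Appendix B. ∎

## 7 Relaxing Model Assumptions

### 7.1 Fewer patient jobs

When very patient jobs are rarer, the logarithm and the constant become powers of $k$. Fix $\alpha>1$. In place of Assumption 1, suppose that each $f_i$ is locally Lipschitz on $(0,v_i]$ and lies between two positive multiples of $c^{\alpha-1}$. Keep Assumption 2.

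**Theorem 6.** *For exponential service times, the least loss with static entry is $\Theta(k^{(\alpha-1)/(2\alpha-1)})$, attained by the spot auction. The least loss over all mechanisms is $\Theta(k^{(\alpha-1)/(3\alpha+1)})$, and a floating hybrid attains this order.*

As $\alpha\to\infty$, the exponents rise to the classical values $1/2$ and $1/3$.

*Proof.* The first claim is proved at the end of Appendix A. For the second, take $M=\lfloor k^{(\alpha+1)/(3\alpha+1)}/2\rfloor$. The proof of Theorem 3 applies with $\bar r=O((M/k)^{1/\alpha})$. Both terms of (9) are then $O(k^{(\alpha-1)/(3\alpha+1)})$.

Conversely, suppose $L\le k/M^2$, which is $o(M)$. Exempt the jobs with $c\le t=\varepsilon(M/k)^{1/\alpha}$. Then $e=O(\varepsilon^\alpha M)$, and the denominator in Lemma 4 is $O(k/M)$. For small $\varepsilon$ we get $Q'=\Omega(M)$, so $L\ge tQ'=\Omega(k/M^2)$. ∎

### 7.2 A continuum of values

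Finitely many classes gave us dominant strategies. They are not needed for bounded loss.

**Theorem 7.** *In place of Assumptions 1 and 2, let $\nu$ have bounded support in $[0,\infty)^2$ and a bounded density that is bounded away from zero near $(p,0)$. Let $p>0$ and $D(p)=1$, and let $D'$ be Lipschitz near $p$. Suppose jobs observe $(x,y)$. For large $k$ and every service time distribution, there are prices and rebates under which the rates (3), with $M=\lfloor\sqrt k/2\rfloor$, arise in a Bayes Nash equilibrium with $L=O(1)$ and $R\ge kp-O(1)$.*

*Proof.* Choose $\eta$ so that the density is bounded below on $[p-2\eta,p+2\eta]\times[0,\eta]$ and $D'$ is Lipschitz on $J$. The rates (3) determine the dynamics, and hence the expected delay $d\in[0,1]$ of a spot job entering in each state. We choose prices that produce these rates.

For $j\ge1$, best responses produce them if
$$k\,\nu\{c\ge r,\ u\ge P\}=A_1,\qquad k\,\nu\{c<r,\ u\ge P-(r-c)d\}=A_2.$$
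For $r$ below a small constant, the first equation has a unique solution $P(r)\in J$, which is continuous in $r$. The left side of the second equation is then continuous, zero at $r=0$, and $\Omega(kr)$. So there is a solution with $r=O(M/k)$.

For $j=0$, offer only spot, with $r=0$ and a nonnegative price at which demand is $A_2$. These states have probability $O(M^{-3})$. They and the jobs entering in them contribute $o(1)$ to the loss.

The law $\pi$, the bound (8) and the bound on $\mathbb EI$ are unchanged. The remaining spot jobs have total delay cost and rebates $O(M^2/k)$. For $j\ge1$, the entrants are the types with $u\ge P$, together with a flow of at most $4M$ whose net values lie in $[P-r,P)$. Thus $A-4M\le kD(P)\le A$. This gives
$$X=O\big(((A-k)^2+M^2)/k\big),\qquad AP\ge k\,\Gamma(A/k).$$
Lemma 1 bounds the loss, and the expansion of $\Gamma$ in Step 5 bounds the revenue. ∎

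## 8 Discussion and Future Work

Our results do not conflict with the revenue theorem of AKK, in which PAYG servers are free and unlimited. They identify a use for the spot tier that their model leaves out. The tier buys flexibility from the jobs that can supply it most cheaply, and so replaces spare capacity. A tier of order $\sqrt k$ jobs is enough, which fits their observation that spot sales are a small part of the market. All the losses in our table are $o(k)$, so the comparison concerns the cost of randomness and not the leading term of revenue.

Several restrictions remain. AKK allow renewal arrivals, whereas we need Poisson arrivals. Apart from the bounds for a fixed price, our lower bounds need exponential service times. The floating hybrid uses knowledge of the demand and changes speeds at no cost. It would be useful to know whether bounded loss survives when demand must be learned or varies over the day, or when each preemption is costly.

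## Appendix A: Proof of Theorem 2

Let $q(s)$ be the mean queue of an $M/M/k$ system with load $k-s$, and put $q(s)=0$ for $s\ge k$. This function is nonincreasing and convex [8].

**Lemma 5.** *We have $q(s)\le\min(k/s,\,k^2/s^3)$. For $0<s\le\sqrt k$, we also have $q(s)\ge k/s-O(\sqrt k)$.*

*Proof.* For $s<k$, the birth–death equations give
$$q(s)=\frac{k-s}{s}\cdot\frac1{1+sH/k},\qquad H=\sum_{l=1}^k\prod_{i=0}^{l-1}\frac{k-i}{k-s}.$$
The first $\lceil s\rceil$ terms of $H$ are at least one, so $H\ge s$. This gives the upper bounds. If $s\le\sqrt k$ and $k\ge4$, term $l$ is at most $\exp(2l/\sqrt k-l(l-1)/(2k))$, so $H=O(\sqrt k)$. Finally, $q(s)\ge k/s-1-H$. ∎

**Step 1: The best schedule for a fixed entry set.** Fix $\mathcal T$, and let $\sigma(t)$ be the entry rate of jobs with $c>t$. By (10), their number $N'$ satisfies
$$\sigma(t)\,\mathbb P(N'=l)\le\min(l+1,k)\,\mathbb P(N'=l+1).$$
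This forces $\sigma(t)<k$. It also makes the ratio of $\mathbb P(N'=l)$ to the corresponding $M/M/k$ probability nondecreasing in $l$. So $\mathbb EN'$ is at least its $M/M/k$ value. These jobs have mean total speed $\sigma(t)$, so their mean queue is at least $q(k-\sigma(t))$. Integrating,
$$C\ge\int_0^\infty q(k-\sigma(t))\,dt. \tag{11}$$
Preemptive priority by $c$ gives equality. Let $V(\mathcal T)$ be the resulting welfare. Differentiating Little's law shows that the delay at cost $t$ is then $d(t)=-q'(k-\sigma(t))$.

**Step 2: The auction maximizes $V$.** Consider entry sets given by cutoffs $c_i$. Since $k-\sigma(t)\le k-\sigma(0)+\beta kt$, Lemma 5 shows that $V\to-\infty$ as the load approaches $k$. So $V$ has a maximizer among these sets, with load below $k$. Moreover,
$$\frac{\partial V}{\partial c_i}=k\lambda_if_i(c_i)\Big(v_i-\int_0^{c_i}(1+d(t))\,dt\Big).$$
The bracket is positive near $c_i=0$ and negative at $c_i=v_i$. The maximizer therefore satisfies (1), so a stable equilibrium exists.

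Let $\mathcal T^*$ be an equilibrium entry set with delay function $d$. Convexity of $q$ gives, for every $\mathcal T$,
$$V(\mathcal T)-V(\mathcal T^*)\le k\int(\mathbf 1_{\mathcal T}-\mathbf 1_{\mathcal T^*})\Big(u-\int_0^cd(t)\,dt\Big)d\nu\le0.$$
The last inequality holds because $\mathcal T^*$ is the set on which the bracket is nonnegative. This proves (i).

**Step 3: Upper bound on the loss.** By (i), it suffices to evaluate $\mathcal T=\{u\ge p'\}$, where $kD(p')=k-1$. Here $X=O(1/k)$ and $\mathbb EI=1$. For $t\le\eta$ we have $k-\sigma(t)=1+kG(t)$, and $G(t)=g_0t+O(t^2)$. Lemma 5 gives
$$C\le\int_0^{k^{-1/2}}\frac{k\,dt}{1+kG(t)}+\int_{k^{-1/2}}^{\eta}\frac{dt}{kG(t)^3}+O(1/k)=\frac{\ln k}{2g_0}+O(1).$$

**Step 4: Lower bound on the loss.** For any fixed $\mathcal T$, let $s>0$ be $\mathbb EI$ plus the entry rate of the classes with $v_i<p$. Then
$$L\ge\eta s+C,\qquad k-\sigma(t)\le s+kG(t). \tag{12}$$
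We may assume $s\le\sqrt k/2$. Let $t_1=1/(4g_0\sqrt k)$. On $[0,t_1]$ we have $G(t)\le gt$ with $g=g_0+O(k^{-1/2})$, and $s+kgt\le\sqrt k$. By (11) and Lemma 5,
$$C\ge\int_0^{t_1}\Big(\frac k{s+kgt}-O(\sqrt k)\Big)dt\ge\frac{\ln k}{2g_0}-\frac{\ln s}{g}-O(1).$$
Since $\eta s-(\ln s)/g$ is bounded below, (ii) follows.

**Step 5: Revenue.** By (1), the jobs' total surplus in the auction is
$$U=k\sum_i\lambda_i\int_0^{c_i}(1+d(t))F_i(t)\,dt.$$
In the benchmark it is $U^\circ=k\sum_i\lambda_i\int_0^{(v_i-p)^+}F_i(t)\,dt$. Since $R=kp-L-(U-U^\circ)$, it suffices to show that $U-U^\circ\le O(L)$. There are three kinds of terms.

First, $F_i(t)=O(tf_i(t))$ and $C=k\sum_i\lambda_i\int_0^{c_i}t\,d(t)f_i(t)\,dt$. So the terms of $U$ containing $d$ total $O(C)$.

Second, a class with $v_i<p$ enters at rate at most $L/\eta$. So $k\lambda_i\int_0^{c_i}F_i=O(L)$.

Third, consider a class with $v_i>p$ and $c_i>v_i-p$. Write $p_i=v_i-c_i=\int_0^{c_i}d$. The cutoff $c_1$ is the largest, so $p_1$ is the largest of these numbers. We have $p_1>p$, since otherwise every type with $u\ge p$ would enter and the load would be at least $k$. As $c_i\ge\eta$,
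$$c_i-(v_i-p)=p-p_i\le\int_{c_i}^{c_1}d(t)\,dt\le\frac{C}{k\lambda_1\eta\min f_1}.$$
Hence $k\lambda_i\int_{v_i-p}^{c_i}F_i=O(L)$. The remaining terms of $U-U^\circ$ are nonpositive, which proves (iii). ∎

**The first claim of Theorem 6.** Steps 1 and 2 are unchanged. Put $s^*=k^{(\alpha-1)/(2\alpha-1)}$, which is $o(\sqrt k)$ and equals $(k/s^*)^{1-1/\alpha}$. Taking $kD(p')=k-s^*$ in Step 3 gives
$$L\le O(s^*)+\int_0^\eta\frac{k\,dt}{s^*+kG(t)}=O(s^*).$$
Conversely, if $s\ge s^*$ in (12), then $L\ge\eta s^*$. Otherwise $k-\sigma(t)\le2s^*$ on an interval of length $\Omega((s^*/k)^{1/\alpha})$. For large $k$, Lemma 5 gives $q\ge k/(4s^*)$ there. So (11) yields $C=\Omega(s^*)$. ∎

## Appendix B: Proof of Theorem 5(iii)

A job's best option depends only on $c$, and its chosen delay is nonincreasing in $c$. Each class enters up to a cutoff, and class 1 has the largest cutoff. So there are points $0=t_0<\dots<t_h$, with $h\le K$, such that entrants have costs in $[0,t_h]$ and mean delay is constant between consecutive points.

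The entrants' cost density lies between $\lambda_1\min f_1$ and $\beta$ on $[0,t_h]$. Their mean cost on $[t_{l-1},t_l]$ is therefore at least $\kappa t_l$, for a constant $\kappa>0$.

Put $z_l=\mathbb EI+\beta kt_l$. Then $k-\sigma(t_l)\le z_l$, and in particular $z_h\ge k$. Step 1 of Appendix A, applied to the jobs with $c>t_{l-1}$, gives
$$L\ge C\ge\kappa t_l\,q(z_{l-1}).$$
By Lemma 5, there is a constant $\varepsilon\in(0,1)$ with $q(z)\ge k/(2z)$ for $z\le\varepsilon\sqrt k$. Let $B=1+L\max(1/p,\,2\beta/\kappa)$. Then $z_0\le B$. Whenever $z_{l-1}\le\varepsilon\sqrt k$, we also have
$$z_l=z_0+\beta kt_l\le Bz_{l-1}.$$

Let $l$ be the first index with $z_l>\varepsilon\sqrt k$. If $l<K$, then $\varepsilon\sqrt k<B^{l+1}\le B^K$. If $l=K$, then $h=K$ and $k\le z_K\le B\varepsilon\sqrt k$. In both cases $B=\Omega(k^{1/(2K)})$, and the same bound holds for $L$. ∎
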